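# Overlapping and Reshuffled Batches for Stochastic Programs without Uniqueness or Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Love and Bayraksan showed that overlapping batches give the classical variance reduction in the multiple replications procedure, provided that a sampled problem returns the unique optimal solution with probability exponentially close to one. We remove this requirement. Our assumptions are i.i.d. sampling, an envelope with a finite fourth moment, and a uniform law of large numbers. The classical factor holds whenever the optimal solution is essentially unique, whatever the rate of convergence. With tied optimal solutions it can fail in either direction, yet in nondegenerate problems any overlap of at least one half still lowers the asymptotic variance. For Lipschitz costs on a compact set we find the exact limit. Finally, under essential uniqueness, $R$ random reshufflings of the sample give the factor $1/R$, whereas overlapping at the same cost gives $(2+R^{-2})/3$. Reshuffling is asymptotically optimal among balanced batch designs.

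*Keywords:* Sample average approximation; Overlapping batch means; Optimality gap estimation; Multiple optimal solutions

## 1 Introduction

Overlapping batch means [Meketon and Schmeiser, 1984] lowers the asymptotic variance of the batch means variance estimator to two-thirds of its nonoverlapping value. Welch [1987] found the factor for partial overlap. The same constant $2/3$ holds for nearly linear statistics, such as smooth functions of means [Künsch, 1989; Nordman and Lahiri, 2004]. Love and Bayraksan [2015] brought the method to stochastic programming. In this paper we study it in problems where the batch statistic need not be nearly linear, and we show that the same computing budget can buy a larger reduction.

The problem of interest and its sample average approximation are

$$z^*=\min_{x\in X}\mathbb Ef(x,\xi),\tag{SP}$$

$$z_m^*=\min_{x\in X}\frac1m\sum_{i=1}^mf(x,\xi^i),\tag{SP$_m$}$$

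with optimal solutions $x^*$ and $x_m^*$. A fixed candidate $\hat x$ has optimality gap $\mu=\mathbb Ef(\hat x,\xi)-z^*$. The Multiple Replications Procedure (MRP) of Mak et al. [1999] solves (SP$_m$) on disjoint batches and bounds $\mu$ using the mean and variance of the resulting gap estimates. Its overlapping version is called OMRP.

The main result of Love and Bayraksan says that the OMRP variance estimator has Welch's factor if $x^*$ is unique and $\mathbb P\{x_m^*\ne x^*\}$ decays exponentially. This excludes problems with ties, and even the newsvendor problem with continuous demand. Lam and Qian [2018] note this restriction and develop bagging bounds instead. Su et al. [2023] and He and Lam [2024] treat overlapping batches for general functionals, but require asymptotically normal estimators. Under ties, $z_m^*$ is generally not asymptotically normal.

We assume i.i.d. sampling, a fourth-moment envelope and a uniform law of large numbers. The batch size and the number of batches may grow at arbitrary rates, and maximal overlap is included. We prove the following.

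1. Welch's factor holds whenever the optimal solution is essentially unique. Without uniqueness, any overlap of at least one half reduces the asymptotic variance by a universal factor, provided the batch variance does not degenerate (Theorem 1).
2. For Lipschitz costs on a compact set, the limit has an explicit form. Welch's formula holds for all amounts of overlap only under essential uniqueness (Theorem 2).
3. Repeating MRP on $R$ random permutations of one sample is asymptotically optimal among balanced designs of the same cost. Under essential uniqueness its factor is $1/R$, so two rounds already beat maximal overlap (Theorem 3).

We also show that the confidence intervals remain valid, apart from a zero-variance case that we do not treat (Theorem 4).

Several of our tools come from other settings. Linearizing an optimal value around its mean by the Efron–Stein inequality follows del Barrio and Loubes [2019]. Rearranging a convex Gaussian functional is due to Ehrhard [1983], and our moment comparison is of the star-shaped type studied by Barlow et al. [1969]. Averaging over random partitions was used by Wang and Lindsay [2014], and permuting batched output by Calvin and Nakayama [2006]. The counting argument in our lower bound comes from the theory of incomplete U-statistics [Blom, 1976; Lee, 1990].

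Section 2 recalls OMRP and the tools we need, and §3 defines the reshuffled procedure. The results are proved in §4. We give examples in §5 and conclude in §6.

## 2 Background

Throughout, $X$ is a Borel subset of a Euclidean space, $f$ is real-valued and jointly Borel, and the minima in (SP) and (SP$_m$) are attained. We choose $x_m^*$ measurably and without regard to the order of the observations. We write $\|\cdot\|_p$ for the $L^p$ norm and $C$ for constants that may change from line to line.

### 2.1 Overlapping Multiple Replications Procedure

Let $g(x,\xi)=f(\hat x,\xi)-f(x,\xi)$. A *batch* is a set $S\subset\{1,\dots,n\}$ of size $m$, and its gap estimate is

$$G(S)=\max_{x\in X}\frac1m\sum_{i\in S}g(x,\xi^i).$$

Put $G_m=G(\{1,\dots,m\})$ and $k=n/m$. Note that $\mathbb EG_m\ge\mu$.

Take a shift $\gamma\in\{1,\dots,m\}$. After discarding unused observations, $\gamma$ divides $n-m$. OMRP uses the $b=(n-m)/\gamma+1$ batches $S_j=\{(j-1)\gamma+1,\dots,(j-1)\gamma+m\}$. Let $x_j^*$ solve the problem on $S_j$, and let $B(i)=\{j:i\in S_j\}$. The estimators of Love and Bayraksan are

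$$\bar G=\frac1n\sum_{i=1}^n\frac1{|B(i)|}\sum_{j\in B(i)}g(x_j^*,\xi^i),\qquad VG=\frac1{(k-1)b}\sum_{j=1}^b\big(G(S_j)-\bar G\big)^2.$$

MRP is the case $\gamma=m$. All limits are taken as

$$m\to\infty,\qquad k\to\infty,\qquad \gamma/m\to\bar\gamma\in[0,1].$$

For a continuous function $\Gamma$ on $[0,1]$ with $\Gamma(0)=0$, define

$$\mathcal K_{\bar\gamma}[\Gamma]=\bar\gamma\sum_{j\in\mathbb Z}\Gamma\big((1-|j|\bar\gamma)_+\big)\quad(\bar\gamma>0),\qquad \mathcal K_0[\Gamma]=2\int_0^1\Gamma(\rho)\,d\rho .$$

Let $\kappa_d(\bar\gamma)=\mathcal K_{\bar\gamma}[\rho\mapsto\rho^d]$. Welch's factor is $\kappa_2$. We have $\kappa_1(0)=1$ and $\kappa_2(0)=2/3$. If $1/\bar\gamma=N+\delta$ with $N$ an integer and $0\le\delta<1$, direct summation gives

$$\kappa_1=1+\bar\gamma^2\delta(1-\delta),\qquad \kappa_2=\tfrac23+\tfrac13\bar\gamma^3(N+3\delta^2-2\delta^3).\tag{1}$$

Let $\sigma^2$ and $\mu_4$ be the variance and fourth central moment of $g(x^*,\xi)$. Love and Bayraksan (Theorem 2 in the manuscript version) obtain $k\operatorname{Var}(nVG)\to2\sigma^4\kappa_2(\bar\gamma)$ for constant $\gamma/m$, under hypotheses that imply the following.

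**(LB)** Sampling is i.i.d., $\sup_x\mathbb Ef(x,\xi)^4<\infty$, $x^*$ is unique, $\mathbb P\{x_m^*\ne x^*\}\to0$ exponentially fast, and $n$ grows at most polynomially in $m$.

### 2.2 Probabilistic Tools

**F1** [Burkholder, 1973]. For martingale differences $\Delta_i$ and $p\ge2$, $\|\sum\Delta_i\|_p\le C_p(\sum\|\Delta_i\|_p^2)^{1/2}$.

**F2** (Efron–Stein; [Boucheron et al., 2013, Theorem 3.1]). Let $Y$ be a square-integrable function of independent variables, and let $Y^{(i)}$ result from resampling the $i$th. Then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^{(i)})_+^2$.

**F3** (Hoeffding decomposition; [Lee, 1990]). A symmetric square-integrable function $H$ of $m$ i.i.d. variables has an orthogonal expansion $H-\mathbb EH=\sum_{A\ne\emptyset}h_{|A|}(\xi^i:i\in A)$. Its *weights* $w_d=\binom md\mathbb Eh_d^2$ sum to $\operatorname{Var}H$. Its values on two batches that share $c$ observations have covariance $\sum_dw_d\binom cd/\binom md$. Its average over all batches has variance $\sum_dw_d\binom md/\binom nd$.

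**F4** [van der Vaart and Wellner, 2000]. Call a class of functions GC if it has an integrable envelope and obeys the uniform strong law of large numbers. The convergence then also holds in mean. If $\mathcal F_1,\mathcal F_2$ are GC and $\phi$ is continuous, then $\{\phi(f_1,f_2):f_i\in\mathcal F_i\}$ is GC whenever it has an integrable envelope.

**F5** [Ehrhard, 1983; Valettas, 2017, Lemma 2.2]. A continuous convex function of a Gaussian vector in a separable Banach space has the law of $\psi(\zeta)$, where $\zeta$ is standard normal and $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing.

## 3 Reshuffled Multiple Replications Procedure

With i.i.d. data, a batch need not consist of consecutive observations. Let $k\ge2$ be an integer. For $r=1,\dots,R$, draw a uniformly random partition of $\{1,\dots,n\}$ into batches $S_{r1},\dots,S_{rk}$, independently of the data and of the other partitions. With $\bar G_r=k^{-1}\sum_jG(S_{rj})$, define

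$$\bar G^R=\frac1R\sum_{r=1}^R\bar G_r,\qquad VG^R=\frac1{Rk(k-1)}\sum_{r=1}^R\sum_{j=1}^k\big(G(S_{rj})-\bar G_r\big)^2 .$$

We call this procedure RMRP. It solves $Rk$ problems of size $m$, while OMRP with $\gamma=m/R$ solves $R(k-1)+1$. We measure cost by this count, so the two costs are asymptotically equal. The count ignores savings from warm starts.

## 4 Theoretical Results

We first reduce the variance estimator to an average of squared batch errors and control the weights of that square. We then prove the variance theorems and turn to the confidence intervals.

### 4.1 Assumptions

Our basic assumptions are:

**A1** The observations are i.i.d.

**A2** $U(\xi)=\sup_{x\in X}|g(x,\xi)|$ has a finite fourth moment.

**A3** $\sup_{x\in X}|m^{-1}\sum_{i\le m}g(x,\xi^i)-\mathbb Eg(x,\xi)|\to0$ a.s.

Put $e(x,\xi)=g(x,\xi)-g(x^*,\xi)$. Two further conditions are used only where stated.

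**A4** (Essential uniqueness.) Every sequence $x_j\in X$ with $\mathbb Ee(x_j,\xi)\to0$ has $\mathbb Ee(x_j,\xi)^2\to0$.

**A5** $X$ is compact, and $f(\cdot,\xi)$ is Lipschitz with a square-integrable constant.

Suppose A1 and A2 hold, $X$ is compact, and $f(\cdot,\xi)$ is continuous. Then A3 is the usual uniform law of large numbers. By compactness and dominated convergence, A4 then says exactly that all optimal solutions have a.s. the same cost. In particular, it holds if $x^*$ is unique.

Under A1–A3 the class $\{g(x,\cdot)\}$ is totally bounded in $L^2$. Indeed, $\{(g(x,\cdot)-g(y,\cdot))^2\}$ is GC by F4. So for every $\varepsilon>0$, some finite sample reproduces all squared $L^2$ distances to within $\varepsilon$, and on that sample the class is a bounded subset of a Euclidean space.

**Remark 1.** Although (LB) does not include A2, it reduces to a special case of our setting. Assume (LB), and put $Y(\xi)=\sup_xe(x,\xi)\ge0$ and $K=1+\sup_x\mathbb E|e(x,\xi)|$. If $Y(\xi^1)>2Km$, choose $x$ with $e(x,\xi^1)>2Km$. By Markov's inequality, $x$ beats $x^*$ in (SP$_m$) with conditional probability at least $1/2$. Hence $\mathbb P\{Y>2Km\}\le2\mathbb P\{x_m^*\ne x^*\}$, and $Y$ has all moments.

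The numbers $e(x_m^*,\xi^i)$ have a nonnegative sum, so

$$|e(x_m^*,\xi^i)|\le\mathbf 1\{x_m^*\ne x^*\}\sum_{j\le m}Y(\xi^j).$$

The right side is exponentially small in $L^4$. Replacing $X$ by $\{x^*\}$, with $g$ unchanged, therefore changes $nVG$ and $nVG^R$ by exponentially small amounts in $L^2$. The reduced problem satisfies A1–A4.

### 4.2 Centered Counterparts

Love and Bayraksan compare $G(S)$ with the sample mean at $x^*$. That comparison fails under ties, so we keep the optimization and only recenter. Define

$$T(S)=\sqrt m\,\big(G(S)-\mathbb EG_m\big),\qquad T_m=T(\{1,\dots,m\}),$$

$$\sigma_m^2=\mathbb ET_m^2,\qquad v_m=\operatorname{Var}(T_m^2).$$

Let $w_{m,d}$ be the weights of $T_m^2$. Let $\Gamma_m(c)$ be the covariance of $T(S)^2$ and $T(S')^2$ when $|S\cap S'|=c$. Since $\binom cd/\binom md\le(c/m)^d$, F3 gives

$$0\le\Gamma_m(c)\le w_{m,1}\frac cm+(v_m-w_{m,1})\Big(\frac cm\Big)^2.\tag{2}$$

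For any batches $S_1,\dots,S_b$, put $\bar T=b^{-1}\sum_jT(S_j)$ and $Q=b^{-1}\sum_jT(S_j)^2$. We call a design *balanced* if each observation lies in at most $\Lambda b/k$ batches, for a fixed constant $\Lambda$. The OMRP design is balanced with $\Lambda=3$ once $k\ge3$.

**Lemma 1.** *Under A1 and A2, the family $\{T_m^4\}$ is uniformly integrable, and $\|\bar T\|_4=O(k^{-1/2})$ for balanced designs.*

*Proof.* Reveal the observations one at a time. The martingale differences of $T_m$ satisfy $|\Delta_i|\le m^{-1/2}Y_i$, where $Y_i=U(\xi^i)+\mathbb EU$. Split $\Delta_i$ according to whether $Y_i\le K$, and conditionally center both parts. By F1, $T_m$ is the sum of a variable with $L^8$ norm at most $CK$ and a variable with $L^4$ norm at most $C\|Y_1\mathbf 1\{Y_1>K\}\|_4$. The last quantity tends to zero as $K\to\infty$, which proves uniform integrability.

The $n$ martingale differences of $\bar T$ are bounded by $\Lambda k^{-1}m^{-1/2}Y_i$, so F1 also gives the second claim. ∎

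The center $\bar G$ weights the observations within a batch unequally, and needs a separate bound.

**Lemma 2.** *Assume A1, A2 and $k\ge3$. There is an absolute constant $C$ such that $\Theta=\sqrt m(\bar G-\mathbb EG_m)$ satisfies*

$$\|\Theta\|_4\le Ck^{-1/2}J_m,\qquad J_m=\|T_m\|_4+\|g(x_m^*,\xi^1)\|_4 .$$

*Proof.* If $\eta_1,\dots,\eta_m$ are exchangeable and $\sum c_i=0$, then

$$\Big\|\sum c_i\eta_i\Big\|_4\le C\Big(\sum c_i^2\Big)^{1/2}\|\eta_1\|_4.\tag{3}$$

To see this, expand the fourth power and group terms by their pattern of equal indices. Each pattern has a common moment, at most $\mathbb E\eta_1^4$ in absolute value. By inclusion–exclusion, its coefficient is a fixed combination of products of power sums of the $c_i$, of total degree four. Since $\sum c_i=0$, only $(\sum c_i^2)^2$ and $\sum c_i^4$ remain. This proves (3).

Let $a_i=1/|B(i)|$, and let $\bar a_j$ and $\alpha_j^2$ be the averages of $a_i$ and $a_i^2$ over $S_j$. Then $\Theta=k^{-1}\sum_jY_j$, where

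$$Y_j=\bar a_jT(S_j)+m^{-1/2}\sum_{i\in S_j}(a_i-\bar a_j)\,g(x_j^*,\xi^i).$$

The variables $g(x_j^*,\xi^i)$, $i\in S_j$, are exchangeable. So $\mathbb EY_j=0$, and (3) gives $\|Y_j\|_4\le C\alpha_jJ_m$.

Put $q=\lfloor m/\gamma\rfloor$. Take $j\le(b+1)/2$, $i\in S_j$ and $s=\lceil i/\gamma\rceil$. Then $j\le s\le b$, because $i\le(n+m)/2\le n-m$. Observation $i$ lies in batches $\max(1,s-q+1),\dots,s$, so $a_i\le1/\min(s,q)$. Therefore

$$\alpha_j^2\le\frac1{q^2}+\frac\gamma m\sum_{s\ge j}\frac1{s^2}\le\frac3{q\min(j,q)}.$$

Reversing the sample gives the same bound for $\alpha_{b+1-j}^2$.

By the triangle inequality, the first $q$ and last $q$ batches contribute at most $CJ_m$ to $\|\sum Y_j\|_4$. The others have $\alpha_j\le\sqrt3/q$. Split them by the residue of $j$ modulo $q+1$. Within each class the $Y_j$ are independent. By F1 and Cauchy–Schwarz, these batches contribute at most $CJ_m\sqrt{(q+1)b}/q$. This is at most $CJ_m\sqrt k$, since $b\le k(q+1)$. ∎

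We have $nVG=\frac k{k-1}(Q-2\Theta\bar T+\Theta^2)$, and $J_m$ is bounded. Lemmas 1 and 2 thus give

$$\|nVG-Q\|_2=O(1/k).\tag{4}$$

Counting pairs of batches gives

$$k\operatorname{Var}Q=\frac kb\sum_{|j|\gamma<m}\Big(1-\frac{|j|}b\Big)\Gamma_m(m-|j|\gamma).\tag{5}$$

Here $k/b\sim\gamma/m$ and $|j|/b=O(1/k)$, so the coefficients in (5) have a bounded sum. Consequently, under A1 and A2,

$$k\operatorname{Var}(nVG)=k\operatorname{Var}Q+O(k^{-1/2}).\tag{6}$$

If $\Gamma_m(c)$ in (5) is replaced by $\Gamma(c/m)$, with $\Gamma$ continuous and $\Gamma(0)=0$, the right side tends to $\mathcal K_{\bar\gamma}[\Gamma]$. It has boundedly many terms when $\bar\gamma>0$ and is a Riemann sum when $\bar\gamma=0$.

### 4.3 The First-Order Weight

Since $\kappa_1\ge1$, overlapping does not reduce the part $w_{m,1}$ of $v_m$. We show that this part vanishes under A4, and that it is asymptotically at most $17/20$ of $v_m$ without A4.

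**Lemma 3.** *Assume A1–A4, and let $L_m=m^{-1/2}\sum_{i\le m}(g(x^*,\xi^i)-\mu)$. Then $\|T_m-L_m\|_4\to0$ and $\|e(x_m^*,\xi^1)\|_4\to0$. Consequently,*

$$\sigma_m^2\to\sigma^2,\qquad w_{m,1}\to0,\qquad \max_{0\le c\le m}\big|\Gamma_m(c)-2\sigma^4(c/m)^2\big|\to0 .$$

*Proof.* Put $r(x)=\mathbb Ee(x,\xi)^2$, a bounded function. By A3 the optimality gap of $x_m^*$ tends to zero a.s., so A4 gives $\mathbb Er(x_m^*)\to0$. The class $\{e(x,\cdot)^2\}$ is GC, and by exchangeability

$$\mathbb Ee(x_m^*,\xi^1)^2=\mathbb E\frac1m\sum_{i\le m}e(x_m^*,\xi^i)^2=\mathbb Er(x_m^*)+o(1)\to0 .$$

Now $T_m-L_m$ is the centered version of $m^{-1/2}\max_x\sum_ie(x,\xi^i)$. Replacing $\xi^i$ by an independent copy $\tilde\xi^i$ lowers this quantity by at most $m^{-1/2}(e(x_m^*,\xi^i)-e(x_m^*,\tilde\xi^i))$. By F2,

$$\mathbb E(T_m-L_m)^2\le2\mathbb Ee(x_m^*,\xi^1)^2+2\mathbb Er(x_m^*)\to0 .$$

Both convergences extend to $L^4$, using $|e|\le2U$ and Lemma 1 applied to $e$.

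It follows that $\|T_m^2-L_m^2\|_2\to0$. For $L_m^2$, the first weight is $(\mu_4-\sigma^4)/m$, and the covariance at overlap $c$ is $2\sigma^4c^2/m^2+c(\mu_4-3\sigma^4)/m^2$. The remaining claims follow from Cauchy–Schwarz and the fact that $\sqrt{w_{m,1}}$ is the norm of an orthogonal projection. ∎

Without A4 we rely on convexity.

**Lemma 4.** *Let $Z$ be a standard normal vector, and let $F=F(Z)$ be convex and Lipschitz with $\mathbb EF=0$. Then*

$$\operatorname{Var}(F^2)\ge\tfrac54(\mathbb EF^2)^2,\qquad |\mathbb E[ZF^2]|^2\le\tfrac{17}{20}\operatorname{Var}(F^2).$$

*Proof.* We may assume $\mathbb EF^2=1$. Take $\psi=\psi(\zeta)$ from F5. Jensen's inequality gives $\psi(0)\le0$. Hence $\psi_+$ vanishes on $(-\infty,0]$, and $\psi_+(z)/z$ is nondecreasing for $z>0$.

For $r=1,2$, apply Chebyshev's association inequality to $z^r$ and $(\psi_+(z)/z)^r$ under the normal law reweighted by $z_+^r$. Then apply Cauchy–Schwarz. This gives

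$$\frac{\mathbb E\zeta_+^{2r}}{\mathbb E\zeta_+^r}\,\mathbb E\psi_+^r\le\mathbb E[\zeta_+^r\psi_+^r]\le\big(\mathbb E\zeta_+^{2r}\,\mathbb E\psi_+^{2r}\big)^{1/2}.$$

We have $\mathbb E\zeta_+=(2\pi)^{-1/2}$, $\mathbb E\zeta_+^2=1/2$ and $\mathbb E\zeta_+^4=3/2$. With $a=\mathbb E\psi_+^2\in(0,1)$, we obtain

$$(\mathbb E\psi_-)^2=(\mathbb E\psi_+)^2\le a/\pi\le a/3,\qquad \mathbb E\psi_+^4\ge6a^2 .$$

Hölder's inequality gives $(1-a)^3\le(\mathbb E\psi_-)^2\,\mathbb E\psi_-^4$. Thus

$$\mathbb EF^4\ge6a^2+\frac{3(1-a)^3}a=\frac94+\frac{3(a-\frac12)^2(a+4)}a\ge\frac94,$$

which is the first claim.

For the second, let $u$ be a unit vector and put $\eta=(u\cdot Z+\frac12)_+$. With $\Phi$ and $\varphi$ the normal distribution function and density,

$$\mathbb E\eta=\varphi(\tfrac12)+\tfrac12\Phi(\tfrac12)=0.69779\ldots,\qquad \mathbb E\eta^2=\tfrac12\varphi(\tfrac12)+\tfrac54\Phi(\tfrac12)=1.04036\ldots$$

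So $\operatorname{Var}\eta<0.744^2$. Since $u\cdot Z\le\eta-\frac12$, the first claim gives

$$\mathbb E[(u\cdot Z)F^2]\le\operatorname{Cov}(\eta,F^2)+0.198\le\Big(0.744+0.198\sqrt{\tfrac45}\Big)\sqrt{\operatorname{Var}(F^2)}.$$

The square of the constant is below $0.849$. ∎

**Lemma 5.** *Under A1–A3, $w_{m,1}\le\frac{17}{20}v_m+o(1)$ and $v_m\ge\frac54\sigma_m^4-o(1)$.*

*Proof.* *Step 1: reduction to cell counts.* Fix $\varepsilon>0$. By total boundedness there are finitely many simple functions such that each $g(x,\cdot)$ is within $\varepsilon$ in $L^2$ of one of them. Call the first such function $s_x$. Partition the sample space, up to a null set, into finitely many cells $E_a$ of probabilities $p_a>0$ on which all these functions are constant. Let $\tilde T_m$ be the conditional expectation of $T_m$ given the cell of each observation.

Apply F2 conditionally, resampling each $\xi^i$ within its cell. The resampled sequence again satisfies A1, and resampling leaves every $s_x(\xi^i)$ unchanged. Bounding the decrease of the maximum at $x_m^*$ as in Lemma 3, we obtain

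$$\mathbb E(T_m-\tilde T_m)^2\le4\,\mathbb E\sup_x\frac1m\sum_{i\le m}\big(g(x,\xi^i)-s_x(\xi^i)\big)^2\le4\varepsilon^2+o(1).$$

The last step uses F4. By Lemma 1 and the conditional Jensen inequality, the variables $\tilde T_m^4$ are uniformly integrable over all $m$ and all partitions. Hence $\limsup_m\|T_m^2-\tilde T_m^2\|_2\to0$ as $\varepsilon\to0$. It therefore suffices to prove both inequalities for $\tilde T_m$, with the partition fixed.

*Step 2: convexity in the counts.* Let $\bar g_a(x)=\mathbb E[g(x,\xi)\mid E_a]$. Let $\xi_a^1,\xi_a^2,\dots$ be i.i.d. from the conditional law on $E_a$, independently across cells. For a real vector $y$ and a vector $t$ of nonnegative integers, put

$$\Psi(y,t)=\mathbb E\sup_x\sum_a\Big[y_a\bar g_a(x)+\sum_{i\le t_a}\big(g(x,\xi_a^i)-\bar g_a(x)\big)\Big].$$

This function is convex in $y$, and Lipschitz in $y$ uniformly in $t$. If $N$ is the vector of cell counts, then $\tilde T_m=m^{-1/2}(\Psi(N,N)-m\mathbb EG_m)$. Moreover,

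$$|\Psi(y,t)-\Psi(y,t')|\le\sum_a\delta_a(|t_a-t_a'|),\qquad \delta_a(s)=\mathbb E\sup_x\Big|\sum_{i\le s}\big(g(x,\xi_a^i)-\bar g_a(x)\big)\Big|.$$

The class $\{g(x,\cdot)\mathbf 1_{E_a}\}$ is GC by F4. Restricting to the observations that fall in $E_a$ shows that $\{g(x,\cdot)\}$ is GC under the conditional law. So $\delta_a(s)=o(s)$. Since $N-mp=O_P(\sqrt m)$, it follows that $\Psi(N,N)=\Psi(N,\lfloor mp\rfloor)+o_P(\sqrt m)$.

Let the components of $\chi(\xi)$ be an orthonormal basis of the centered functions that are constant on cells. Put $Z_m=m^{-1/2}\sum_{i\le m}\chi(\xi^i)$. Then $N=mp+\sqrt m\,DZ_m$ for a fixed matrix $D$. Thus

$$\tilde T_m=F_m(Z_m)+o_P(1),$$

where the functions $F_m$ are convex with a common Lipschitz constant.

*Step 3: passage to the limit.* Since $\tilde T_m$ and $Z_m$ are tight, $F_m(0)$ is bounded. Every subsequence therefore has a further subsequence along which $F_m$ converges locally uniformly to a convex Lipschitz $F$. Along it, $(\tilde T_m,Z_m)\Rightarrow(F(Z),Z)$ with $Z$ standard normal.

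The first weight of $\tilde T_m^2$ equals $|\mathbb E[Z_m\tilde T_m^2]|^2$, because $\mathbb E[\tilde T_m^2\mid\xi^i]$ is constant on cells. Now $\tilde T_m^4$ is uniformly integrable and $Z_m$ is bounded in $L^4$. So this weight and the first four moments of $\tilde T_m$ converge to their analogues for $F(Z)$. In particular $\mathbb EF(Z)=0$, and Lemma 4 completes the proof. ∎

### 4.4 Variance Reduction

We can now state the main result.

**Theorem 1.** *Assume A1–A3, and let $m\to\infty$, $k\to\infty$ and $\gamma/m\to\bar\gamma\in[0,1]$. Then $\mathbb E[nVG]=\sigma_m^2+O(1/k)$, and the following hold.*

*(i) With $\theta(\bar\gamma)=\frac{17}{20}\kappa_1(\bar\gamma)+\frac3{20}\kappa_2(\bar\gamma)$,*

$$\bar\gamma\,v_m-o(1)\le k\operatorname{Var}(nVG)\le\theta(\bar\gamma)\,v_m+o(1).$$

*We have $\theta(\bar\gamma)\le479/480$ for all $\bar\gamma\le1/2$. If $\bar\gamma=0$ or $1/\bar\gamma$ is an integer, then $\theta(\bar\gamma)=(19+\bar\gamma^2)/20$.*

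*(ii) If A4 also holds, then $k\operatorname{Var}(nVG)\to2\sigma^4\kappa_2(\bar\gamma)$.*

*Proof.* The statement about the mean follows from (4). Part (ii) follows from (5), (6) and Lemma 3.

For the lower bound in (i), keep only the term $j=0$ in (5). The other terms are nonnegative by (2). For the upper bound, (2) and Lemma 5 give

$$\Gamma_m(c)\le v_m\Big(\frac{17}{20}\,\frac cm+\frac3{20}\,\frac{c^2}{m^2}\Big)+o(1)$$

uniformly in $c$. Insert this in (5) and use (6).

It remains to evaluate $\theta$. The special values follow from (1). If $0<\bar\gamma\le1/2$, then $N\ge2$ in (1). The identity $(2+\delta)^2-24\delta(1-\delta)=(5\delta-2)^2$ gives $\kappa_1\le25/24$. The inequality $(N+\delta)^3\ge4N+12\delta$ gives $\kappa_2\le3/4$. Together these yield $\theta\le479/480$. ∎

For MRP, both bounds in (i) equal $v_m+o(1)$. If $\liminf\sigma_m>0$, then $v_m$ stays away from zero by Lemma 5. In that case every limit point of the ratio of the OMRP variance to the MRP variance lies in $[\bar\gamma,\theta(\bar\gamma)]$. By Remark 1, part (ii) contains the theorem of Love and Bayraksan.

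Under A5 the limit can be identified. Let $X^*$ be the set of optimal solutions. Let $W$ be a continuous centered Gaussian process on $X^*$ with the covariance of $g(\cdot,\xi)$, and let $W'$ be an independent copy. Put

$$M=\max_{X^*}W,\qquad M_\rho=\max_{X^*}\big(\rho W+\sqrt{1-\rho^2}\,W'\big),$$

$$\Gamma(\rho)=\operatorname{Cov}\big((M-\mathbb EM)^2,(M_\rho-\mathbb EM)^2\big).$$

By Mehler's formula [Janson, 1997, Chapter 4], $\Gamma(\rho)=\sum_{d\ge1}w_d\rho^d$, where $w_d$ is the variance of the $d$th Wiener chaos component of $(M-\mathbb EM)^2$. In particular, $\Gamma$ is continuous on $[0,1]$.

**Theorem 2.** *Under A1, A2 and A5,*

$$k\operatorname{Var}(nVG)\to\mathcal K_{\bar\gamma}[\Gamma]=\sum_{d\ge1}w_d\,\kappa_d(\bar\gamma).$$

*If A4 fails, then $\Gamma(1)>0$, and the ratio $\mathcal K_{\bar\gamma}[\Gamma]/\Gamma(1)$ differs from Welch's factor for all but finitely many $\bar\gamma\in[1/2,1]$.*

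*Proof.* Under A5, the process $W_m(x)=m^{-1/2}\sum_{i\le m}(g(x,\xi^i)-\mu)$ converges weakly to $W$ in $C(X^*)$, and $\sqrt m(G_m-\mu)=\max_{X^*}W_m+o_P(1)$ [Shapiro et al., 2009, §5.1.2 and Theorem 5.7]. Since $T_m$ is tight, $\sqrt m(\mathbb EG_m-\mu)$ is bounded. By Lemma 1 it tends to $\mathbb EM$.

Let two batches share $c$ observations, with $c/m\to\rho$. Splitting their union into three independent parts shows that $(T(S),T(S'))\Rightarrow(M-\mathbb EM,M_\rho-\mathbb EM)$. Lemma 1 then gives $\Gamma_m(c)\to\Gamma(\rho)$. This holds along every such sequence, so $\max_c|\Gamma_m(c)-\Gamma(c/m)|\to0$. The limit now follows from (5) and (6).

Suppose A4 fails. Then the variables $W(x)$, $x\in X^*$, do not all coincide a.s. Hence $\mathbb EM>0$, $M$ is unbounded above, and $\Gamma(1)>0$. For $\bar\gamma\ge1/2$ we have $\mathcal K_{\bar\gamma}[\Gamma]=\bar\gamma(\Gamma(1)+2\Gamma(1-\bar\gamma))$. Assume that Welch's factor is correct at infinitely many such $\bar\gamma$. Then $\Gamma(\rho)=\Gamma(1)\rho^2$ at infinitely many points of $[0,1/2]$, and analyticity gives $w_d=0$ for all $d\ne2$.

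Put $F=M-\mathbb EM$. The spectral representation of the second chaos [Janson, 1997, Theorem 6.1] gives $F^2=\mathbb EF^2+\sum_{i\ge1}\lambda_i(Z_i^2-1)$. Here the $Z_i$ are independent standard normal variables, jointly Gaussian with $W$. Conditioning on finitely many of them and using $F^2\ge0$ shows that $\lambda_i\ge0$ and $\sum\lambda_i\le\mathbb EF^2$. So

$$F^2=\lambda_0+\sum_{i\ge1}\lambda_iZ_i^2\qquad\text{with }\lambda_0\ge0 .$$

By F5, $F$ has the law of $\psi(\zeta)$, where $\psi$ is locally Lipschitz and has a zero. Thus $\mathbb P\{|F|\le\varepsilon\}\ge\varepsilon/C$ for small $\varepsilon$. This probability would be $O(\varepsilon^2)$ if $\lambda_0>0$, or if two of the other $\lambda_i$ were positive. After relabeling, $|F|=\sqrt{\lambda_1}|Z_1|$.

Write $W=Z_1h+W^\perp$, where $h(x)=\mathbb E[Z_1W(x)]$ and $W^\perp$ is independent of $Z_1$. By Fubini's theorem and continuity, almost surely $|\max(th+W^\perp)-\mathbb EM|=\sqrt{\lambda_1}|t|$ for all real $t$. Taking $t=0$ gives $\max W^\perp=\mathbb EM$ a.s. A centered Gaussian variable that is bounded above is zero. So $W^\perp=0$ and $\mathbb EM=0$, a contradiction. ∎

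### 4.5 Optimality of Reshuffling

Neighboring OMRP batches share many observations, which keeps their squared errors correlated. Reshuffling removes all of this correlation except the first-order part.

**Theorem 3.** *Assume A1 and A2, and let $n=km$ with $k\ge2$ an integer.*

*(i) For all $m$ and $R$, $\mathbb E[nVG^R]=\sigma_m^2$ and*

$$0\le k\operatorname{Var}(nVG^R)-\Big(w_{m,1}+\frac{v_m-w_{m,1}}R\Big)\le\frac{2v_m+4\sigma_m^4}k .$$

*(ii) Under A3, $k\operatorname{Var}(nVG^R)\le(\frac{17}{20}+\frac3{20R})v_m+o(1)$. Under A3 and A4, $k\operatorname{Var}(nVG^R)=2\sigma^4/R+o(1)$. Both statements hold uniformly in $R$.*

*(iii) Take any balanced design of $b$ batches, chosen independently of the data. Let $\hat V=\frac n{(k-1)b}\sum_j(G(S_j)-b^{-1}\sum_{l}G(S_l))^2$. Then*

$$k\operatorname{Var}\hat V\ge w_{m,1}+\frac kb(v_m-w_{m,1})-O(k^{-1/2}).$$

*(iv) Let $\hat V$ be any estimator based on $n$ observations, possibly randomized. Suppose it is unbiased for $m\operatorname{Var}G_m$ under every law that has a bounded density with respect to the law of $\xi$. Then $k\operatorname{Var}\hat V\ge w_{m,1}$.*

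Thus RMRP asymptotically attains the bound (iii) at its cost $b=Rk$. If also $R\to\infty$, it attains the bound (iv).

*Proof.* (i) The estimator $nVG^R$ is the average of $R$ variables $V_r$. Each is distributed as the sample variance of $k$ independent copies of $T_m$. So $\mathbb EV_r=\sigma_m^2$ and

$$\operatorname{Var}V_r=\frac{v_m}k+\frac{2\sigma_m^4}{k(k-1)}.$$

Given the data, the $V_r$ are i.i.d. with some mean $\bar V$. Hence

$$\operatorname{Var}(nVG^R)=\tfrac1R\operatorname{Var}V_1+\big(1-\tfrac1R\big)\operatorname{Var}\bar V.\tag{7}$$

Now $\bar V$ is the average of $H=\frac12(T(S)-T(S'))^2$ over all pairs of disjoint batches. It is a U-statistic of degree $2m$, whose kernel is the symmetrization of $H$. That kernel has variance at most $\operatorname{Var}H=v_m/2+\sigma_m^4$.

Put $h_1(\xi^1)=\mathbb E[T_m^2\mid\xi^1]-\sigma_m^2$. For $i\in S\cup S'$ we have $\mathbb E[H\mid\xi^i]-\mathbb EH=h_1(\xi^i)/2$. So the first weight of the kernel is $w_{m,1}/2$. By F3,

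$$0\le\operatorname{Var}\bar V-\frac{w_{m,1}}k\le\Big(\frac2k\Big)^2\Big(\frac{v_m}2+\sigma_m^4\Big).$$

Substituting in (7) proves (i).

(ii) Combine (i) with Lemmas 5 and 3.

(iii) By conditioning, we may take the design to be fixed. Let $\lambda_A$ be the fraction of batches that contain the index set $A$. Orthogonality in F3 gives

$$\operatorname{Var}Q=\sum_dw_{m,d}\binom md^{-1}\sum_{|A|=d}\lambda_A^2,\qquad \sum_{|A|=d}\lambda_A=\binom md .$$

The number of nonzero $\lambda_A$ with $|A|=d$ is at most $b\binom md$, and at most $n$ when $d=1$. Cauchy–Schwarz therefore yields $\operatorname{Var}Q\ge w_{m,1}/k+(v_m-w_{m,1})/b$. Finally, $\hat V=\frac k{k-1}(Q-\bar T^2)$, so $\|\hat V-Q\|_2=O(1/k)$ by Lemma 1. Since balance forces $k/b\le\Lambda$, the claim follows from the triangle inequality for standard deviations.

(iv) This is the Cramér–Rao argument. We may assume $\operatorname{Var}\hat V<\infty$. Give $\xi$ the density $1+t\phi$, with $\phi$ bounded and centered. Both sides of the unbiasedness identity are polynomials in $t$. Comparing linear terms gives

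$$\mathbb E\Big[\hat V\sum_{i\le n}\phi(\xi^i)\Big]=m\,\mathbb E[h_1\phi].$$

Apply Cauchy–Schwarz and let $\phi\to h_1$ in $L^2$. We obtain $\operatorname{Var}\hat V\ge m^2\mathbb Eh_1^2/n=w_{m,1}/k$. ∎

Under the original hypotheses, reshuffling improves the order of the variance as well.

**Corollary 1.** *Under (LB) and with $R=m$, $\ n\operatorname{Var}(nVG^R)\to\mu_4+\sigma^4$.*

*Proof.* By Remark 1 we may take $X=\{x^*\}$. Then $\bar V$ is the sample variance of the $n$ values $g(x^*,\xi^i)$, and the right side of (7) equals

$$\frac{\mu_4-3\sigma^4}n+\frac{2\sigma^4}{R(k-1)}+\Big(1-\frac1R\Big)\frac{2\sigma^4}{n-1}.$$

Set $R=m$ and multiply by $n$. ∎

This choice solves $n$ problems, about as many as maximal overlap. When $\sigma>0$, its variance is of order $1/n$, whereas that of maximal overlap is of order $m/n$.

### 4.6 Asymptotic Validity of the Confidence Intervals

Fix $\alpha<1/2$. Let $t$ be any critical value at least as large as the standard normal $1-\alpha$ quantile, such as a Student quantile. Let $I$ be either $\bar G+t\sqrt{VG}$ or $\bar G^R+t\sqrt{VG^R}$.

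**Theorem 4.** *Assume A1–A3. If A4 holds and $\sigma>0$, then $\liminf\mathbb P\{\mu\le I\}\ge1-\alpha$. If A4 fails, then $\mathbb P\{\mu\le I\}\to1$.*

*Proof.* Suppose A4 holds, and put $\bar D=n^{-1}\sum_ig(x^*,\xi^i)$. Apply Lemma 2 with $e$ in place of $g$. By Lemma 3 the corresponding $J_m$ tends to zero, so

$$\sqrt n\,\big(\bar G-\bar D-(\mathbb EG_m-\mu)\big)\to0\quad\text{in }L^4 .$$

Thus $\bar G\ge\bar D-o_P(n^{-1/2})$. Also, $\bar G^R\ge\bar D$ always. By Theorems 1 and 3 and Lemma 3, both $nVG$ and $nVG^R$ tend to $\sigma^2$ in probability. The central limit theorem for $\bar D$ gives the first claim.

Suppose A4 fails. By total boundedness, some sequence $e(x_j,\cdot)$ converges in $L^2$ to a centered function $e_\infty\ne0$. Comparing $x_j$ with $x^*$ and letting $j\to\infty$ gives

$$\sqrt m(\mathbb EG_m-\mu)\ge\mathbb E\Big(m^{-1/2}\sum_{i\le m}e_\infty(\xi^i)\Big)_+\longrightarrow\frac{\|e_\infty\|_2}{\sqrt{2\pi}}>0 .$$

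Both point estimators equal $\mathbb EG_m+o_P(m^{-1/2})$, by Lemma 2 and the bound $\operatorname{Var}\bar G^R\le\sigma_m^2/n$. So they exceed $\mu$ with probability tending to one. ∎

## 5 Examples

All three examples lie outside (LB).

### 5.1 Continuous Demand

Consider a newsvendor with demand uniform on $[0,10]$, order quantity in $[0,10]$, and critical ratio in $(0,1)$. The sampled solution is a sample quantile, so $\mathbb P\{x_m^*=x^*\}\to0$. The cost is bounded and continuous and $x^*$ is unique, so A1–A4 hold. For a suboptimal candidate, Theorems 1 and 3 give the following limiting variances relative to MRP.

| Problems solved, relative to MRP | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| OMRP | 3/4 | 19/27 | 11/16 | 2/3 |
| RMRP | 1/2 | 1/3 | 1/4 | 0 |

### 5.2 Two Tied Solutions

Let $X=\{0,1,2\}$ and $\hat x=0$, with costs $1$, $0$ and $-\xi$, where $\xi$ is standard normal. Then $M=\zeta_+$. Integrating $(M-\mathbb EM)^2$ against the Hermite polynomials gives

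$$w_1=\frac1{2\pi},\quad w_2=\frac12\Big(1-\frac1\pi\Big)^2,\quad w_3=\frac1{3\pi},\quad \Gamma(1)=\frac54-\frac2\pi-\frac1{\pi^2}.$$

Since $\kappa_d(0)=2/(d+1)$, the remaining weights have coefficients between $0$ and $2/5$. The ratio at maximal overlap therefore lies between $0.716$ and $0.729$, which exceeds $2/3$.

Here $\Gamma_m(c)=\Gamma(c/m)$ exactly, so $w_{m,1}=m\Gamma(1/m)\to w_1$. The RMRP ratio is thus about $0.311+0.689/R$. Two rounds again beat maximal overlap.

### 5.3 Many Tied Solutions

Let $\hat x$ have cost $1$, and let $K$ other solutions have independent standard normal costs. Then $M$ is the maximum of $K$ independent standard normal variables. As $K\to\infty$, the normalized maximum converges to a Gumbel law together with all its moments [Pickands, 1968]. For $\rho<1$, the normalized $M$ and $M_\rho$ are asymptotically independent [Sibuya, 1960].

Hence $\Gamma(\rho)/\Gamma(1)\to0$ for each $\rho<1$, and the ratio in Theorem 2 tends to $\bar\gamma$. So ties can also make overlapping much more effective than Welch's formula predicts, and the lower bound in Theorem 1(i) is sharp.

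## 6 Conclusions

Under i.i.d. sampling, a fourth-moment envelope and a uniform law of large numbers, the classical variance reduction for OMRP needs only essential uniqueness. For Lipschitz problems on a compact set, essential uniqueness is also necessary for Welch's formula to hold at all overlaps. Without it, an overlap of at least one half still helps in every nondegenerate problem. When cost is measured by the number of problems solved, reshuffling is asymptotically optimal among balanced designs.

We do not claim that the constant $17/20$ is sharp. The worst ratio at maximal overlap lies between $0.716$ and $0.95$. Our bound also leaves open whether every overlap smaller than one half helps under ties.

## References

R. E. Barlow, A. W. Marshall, and F. Proschan. Some inequalities for starshaped and convex functions. *Pacific Journal of Mathematics*, 29:19–42, 1969.

G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 63:573–580, 1976.

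S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

J. M. Calvin and M. K. Nakayama. Permuted standardized time series for steady-state simulations. *Mathematics of Operations Research*, 31:351–368, 2006.

E. del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. *Annals of Probability*, 47:926–951, 2019.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887, 2024.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

H. R. Künsch. The jackknife and the bootstrap for general stationary observations. *Annals of Statistics*, 17:1217–1241, 1989.

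H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: Statistical efficiency and stability. arXiv:1810.02905, 2018.

A. J. Lee. *U-Statistics: Theory and Practice*. Marcel Dekker, 1990.

D. Love and G. Bayraksan. Overlapping batches for the assessment of solution quality in stochastic programs. *ACM Transactions on Modeling and Computer Simulation*, 25(3), 2015.

W. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

M. Meketon and B. Schmeiser. Overlapping batch means: Something for nothing? In *Proceedings of the Winter Simulation Conference*, pages 227–230, 1984.

D. J. Nordman and S. N. Lahiri. On optimal spatial subsample size for variance estimation. *Annals of Statistics*, 32:1981–2027, 2004.

J. Pickands. Moment convergence of sample extremes. *Annals of Mathematical Statistics*, 39:881–889, 1968.

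A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.

M. Sibuya. Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11:195–210, 1960.

Z. Su, R. Pasupathy, Y. Yeh, and P. W. Glynn. Overlapping batch confidence intervals on statistical functionals constructed from time series: Application to quantiles, optimization, and estimation. arXiv:2307.08609, 2023.

P. Valettas. On the tightness of Gaussian concentration for convex functions. arXiv:1706.09446, 2017.

A. van der Vaart and J. A. Wellner. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, pages 115–133. Birkhäuser, 2000.

Q. Wang and B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica*, 24:1117–1141, 2014.

P. D. Welch. On the relationship between batch means, overlapping means and spectral estimation. In *Proceedings of the Winter Simulation Conference*, pages 320–323, 1987.
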